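\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Bern}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\Imag}{Im}

\title{The Sharp Stencil Radius for Meshless Methods:\\
Polynomials Bounded on Scattered Points in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meshless methods for partial differential equations replace derivatives by weighted sums over nearby points, chosen to be exact on polynomials of degree $p$. On a cloud of fill distance $h$, the standard theory controls the weights only when the stencil radius exceeds a multiple of $p^2h$. On a manifold, where curvature caps the radius, this can leave no admissible radius even for ten thousand points on the sphere. In this paper, we determine the true requirement. First, we prove that a polynomial bounded on an arbitrary set of fill distance $h$ in the unit ball is bounded at every $x$ with $ph\le\vartheta\sqrt{1-|x|^2}$, by a constant depending only on $\vartheta<1$. The constant does not depend on the degree, the dimension or the separation of the points, and the statement fails for $\vartheta=1$. This extends Rakhmanov's theorem for equispaced points on an interval to scattered points in every dimension. Second, we compute the worst-case norm of the best stencil as $h\to0$ and $ph\to\theta$. For a derivative of order $l$ it is asymptotic to $(\alpha/h)^l/\cos\alpha$, with $\sin\alpha=\theta/\sqrt{1-|x|^2}$, when $\theta^2+|x|^2<1$, and it grows at an explicit exponential rate when $\theta^2+|x|^2>1$. Both laws are the same in all dimensions. As a consequence, on a manifold of reach $\tau$, admissible radii exist as soon as $ph<\tau$, and they start at approximately $(p+1)h$. For an operator of order $l$ in flat space, this is optimal up to an additive $lh$.
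\end{abstract}

\noindent\textbf{Keywords:} Meshless methods, generalized finite differences, local polynomial reproduction, norming sets, partial differential equations on manifolds

\section{Introduction}

Many numerical methods for a partial differential equation (PDE) $\Lop u=f$ work directly on a cloud of points. Their basic ingredient is a formula
\[
  \Lop u(x)\approx\sum_{y\in Y}c_y\,u(y),
\]
where the stencil $Y$ consists of the points of the cloud within a radius $\varrho$ of $x$, and the coefficients make the formula exact on polynomials of degree at most $p$. Two quantities govern the quality of such a formula. The norm $\|c\|_1$ is the factor by which errors in the data are amplified, while the radius determines the truncation error and the cost. A basic question is therefore how small $\varrho$ can be, given the degree $p$ and the fill distance $h$ of the cloud, if $\|c\|_1$ is to remain under control.

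The standard answer comes from the theory of norming sets~\citep{jetter1999,wendland2004}. Markov's inequality shows that a polynomial bounded on the stencil is bounded on the surrounding ball once $\varrho\ge Cp^2h$, and duality turns this into a bound on the coefficients. This argument underlies the error analysis of moving least squares, generalized finite difference methods (GFDM) and kernel interpolation, and \citet{hangelbroek2024} extend it to Lipschitz domains in Riemannian manifolds. Radii proportional to $ph$ appear in the work of \citet{madych1992}, but with constants that are exponential in $p$ and depend on the dimension.

On a manifold, the size of the radius decides whether the theory applies at all. \citet{pavesi2026} build a probabilistic meshless method~\citep{cockayne2017} on a point cloud by applying stencils of minimal $\ell^1$ norm to an estimated covariance kernel. Their convergence theorem needs a radius of at least $2\pi(2+\sqrt3)p^2h\approx23p^2h$ when the geometry is unknown, and of at most the order of the reach of the manifold. On the unit sphere with $p=2$, this range is empty below about $35\,000$ points, and it is empty in all of their experiments on surfaces. They identify this as one of the two main limitations of the method.

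In one dimension and for equispaced points, much more is known. \citet{coppersmith1992} show that a polynomial bounded by one on a grid of spacing $2h$ in $[-1,1]$ can be as large as $e^{cp^2h}$, so that the quadratic condition is necessary for a bound on the whole interval. However, \citet{rakhmanov2007} proves that this growth occurs only near the endpoints: the polynomial stays bounded on compact subsets of $\{|x|<\sqrt{1-p^2h^2}\}$. See \citet{adcock2019} for related results on other regular grids. These arguments rely on the zeros of univariate polynomials. They do not transfer to a scattered cloud, which need not contain three points on any line.

The closest multivariate result is the polynomial plank theorem of \citet{glazyrin2023}: for every nonzero polynomial of degree $p$, some point of the unit ball has distance at least $1/p$ from its zero set. In our language, exact stencils exist when $ph<1$. Their work differs from ours in two respects. First, it concerns zero sets and states no bound on the coefficients. Second, it does not distinguish between points of the ball, whereas the size of the coefficients changes abruptly with the position.

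We give a quantitative answer for arbitrary clouds in every dimension. Our starting point is an explicit bound at the centre of the ball, which follows by combining the multiplier of \citet{glazyrin2023} with the sampling argument of \citet{beurling1966}, in the form given by \citet{olevskii2012}. Our two main results concern all points of the ball. Theorem~\ref{thm:uniform} shows that Rakhmanov's region is a region of stability for every cloud. Theorem~\ref{thm:limit} gives the exact limit of the worst-case stencil norm inside this region and its exact exponential rate outside. We are not aware of an earlier proof of either statement in dimension $d\ge2$. On manifolds, the bound at the centre lowers the admissible radius from $23p^2h$ to approximately $(p+1)h$.

Section~\ref{sec:background} collects the classical facts we use. Section~\ref{sec:main} presents the results in Euclidean space, and Section~\ref{sec:manifolds} derives stencil and Gram matrix bounds on manifolds. Section~\ref{sec:implementation} discusses the choice of the radius. The longer proofs are given in the appendices.

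\section{Background}\label{sec:background}

This section first recalls the duality between stencils and polynomial inequalities. Then, it lists the growth estimates on which the proofs are built.

\subsection{Stencils and norming sets}

Let $\Pi_p$ be the space of real polynomials of degree at most $p\ge1$ on $\R^d$, and let $\B_R$ be the closed Euclidean ball of radius $R$ about the origin. A set $Y$ is \emph{$h$-dense} in $\B_R$ if every point of $\B_R$ is within distance $h$ of a point of $Y$. Point sets called $Y$ are finite, and need not lie in the ball unless we say so. We write
\[
  \|q\|_Y:=\max_{y\in Y}|q(y)|,\qquad
  \|D^lq(x)\|:=\max_{|v|=1}|\partial_v^lq(x)| .
\]
The norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal~\citep{banach1938}, so that $|\partial^\beta q(x)|\le\|D^{|\beta|}q(x)\|$ for every multi-index $\beta$.

By the Hahn--Banach theorem, a linear functional $\psi$ on $\Pi_p$ can be written as $\psi(q)=\sum_{y\in Y}c_yq(y)$ with $\|c\|_1\le C$ if and only if
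\begin{equation}\label{eq:duality}
  |\psi(q)|\le C\|q\|_Y\qquad\text{for all }q\in\Pi_p .
\end{equation}
The best constant in~\eqref{eq:duality} is thus the minimal $\ell^1$ norm of an exact stencil.

\subsection{Growth of polynomials and of bandlimited functions}

Let $V(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|\ge0$ be the Green function of $\C\setminus[-1,1]$. It is continuous on $\C$, harmonic off $[-1,1]$, zero on $[-1,1]$, and equal to $\arcosh|t|$ at real $t$ with $|t|\ge1$. In particular, $V(1/\sqrt{1-s^2})=\artanh s$. A univariate polynomial of degree $p$ bounded by one on $[-1,1]$ is bounded by $e^{pV}$ on $\C$, and the Chebyshev polynomial satisfies $|T_p(t)|\ge\frac12e^{pV(t)}$ for real $|t|\ge1$. Writing $(t+\ii y)/\rho=\cos\phi\cosh V+\ii\sin\phi\sinh V$ and using $V\le\sinh V$ gives
\begin{equation}\label{eq:green}
  V\Bigl(\frac{t+\ii y}{\rho}\Bigr)\le\frac{|y|}{\sqrt{\rho^2-t^2}},\qquad |t|<\rho .
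\end{equation}
Bernstein's inequality on a chord gives $|\partial_vq(x)|\le p(\rho^2-|x|^2)^{-1/2}\max_{\B_\rho}|q|$ for $q\in\Pi_p$. Applying it on $l$ nested balls with equally spaced squared radii yields
\begin{equation}\label{eq:bernstein}
  \|D^lq(x)\|\le\Bigl(\frac{p\sqrt l}{\sqrt{\rho^2-|x|^2}}\Bigr)^{l}\max_{\B_\rho}|q|,\qquad |x|<\rho .
\end{equation}

Let $\Bern_\sigma$ be the class of entire functions of exponential type at most $\sigma$ which are real and bounded on $\R$. If $f\in\Bern_\sigma$ and $|f|\le1$ on $\R$, then $f'^2+\sigma^2f^2\le\sigma^2$ on $\R$~\citep{duffin1937}. Consequently,
\begin{equation}\label{eq:ds}
  |f^{(l)}|\le\sigma^l\ \text{ on }\R,
  \qquad\text{and}\qquad
  |f(0)|=1\ \Longrightarrow\ |f(t)|\ge\cos\sigma t\ \text{ for }\sigma|t|\le\frac\pi2 .
\end{equation}

\section{Polynomial reproduction on scattered points}\label{sec:main}

We distinguish two cases, according to the point at which the derivative is required. At the centre of the ball, which is the case needed on closed manifolds, we obtain a fully explicit bound. At other points, as for stencils near a boundary, we identify the region of stability and the behaviour on both sides of it.

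\subsection{The centre of the ball}

For an integer $n\ge1$, put $\sigma=\pi n/2$ and
\begin{equation}\label{eq:weight}
  w_n(t):=\frac{\Gamma(\frac{n+1}2)^2}{\Gamma(\frac{n+1+nt}2)\,\Gamma(\frac{n+1-nt}2)}
  =\prod_{k\ge0}\Bigl(1-\frac{n^2t^2}{(n+1+2k)^2}\Bigr).
\end{equation}
This is the multiplier of \citet{glazyrin2023}. It is even and entire, and it is positive and decreasing on $[0,1+1/n)$, with $w_n(0)=1$. By the reflection formula for $\Gamma$,
\begin{equation}\label{eq:Omega}
  \Omega_n(t):=\frac{\cos(\sigma(1+t))}{w_n(t)}
  \quad\text{is a polynomial of degree $n$ with zeros}\quad
  t_j:=-1+\frac{2j-1}{n},
\end{equation}
for $j=1,\dots,n$.

\begin{lemma}[Weighted sampling inequality]\label{lem:weighted}
Let $Y$ be $h$-dense in $\B_1$, let $nh<1$ and $Q\in\Pi_n$, and set $F(x):=Q(x)w_n(|x|)$. Then the restriction of $F$ to any line, parametrized by arclength, belongs to $\Bern_\sigma$, and
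\[
  \sup_{\R^d}|F|\le\frac1{\cos\sigma h}\,\max_{Y\cap\B_{1+h}}|F| .
\]
\end{lemma}
\begin{proof}
Let $m=\max_{\B_1}|F|$. Let $\ell_0,\dots,\ell_n$ be the Lagrange polynomials for the points $s_j=-1+2j/n$, at which $\Omega_n(s_j)=(-1)^j/w_n(s_j)$. For $|t|>1$, the numbers $\ell_j(t)$ alternate in sign. Hence, for every unit vector $v$,
\[
  |Q(tv)|\le\sum_j|\ell_j(t)|\frac{m}{w_n(s_j)}=m|\Omega_n(t)| ,
\]
so that $|F(tv)|\le m$. The supremum of $|F|$ on $\R^d$ is therefore attained at some $x^*\in\B_1$.

By~\eqref{eq:Omega}, $w_n(t)=W(t^2)$ with $W$ entire and $|W(s)|\le Ce^{\sigma\sqrt{|s|}}$. On the line $x+\zeta v$, the argument of $W$ is $|x|^2+2\zeta\,x\cdot v+\zeta^2$, whose modulus is at most $(|x|+|\zeta|)^2$. This proves the first claim. The second follows from~\eqref{eq:ds} on a line through $x^*$ and a point of $Y$ within distance $h$ of it.
\end{proof}

\begin{theorem}[Bound at the centre]\label{thm:centre}
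Let $Y$ be $h$-dense in $\B_R\subset\R^d$ and let $ph<R$. For every $q\in\Pi_p$ and $0\le l\le p$,
\[
  \|D^lq(0)\|\le\frac{e^{l^2/(2p)}}{\cos\bigl(\frac{\pi ph}{2R}\bigr)}\Bigl(\frac{\pi p}{2R}\Bigr)^{l}\,\|q\|_Y .
\]
\end{theorem}
\begin{proof}
We may take $R=1$. Apply Lemma~\ref{lem:weighted} with $n=p$ and $Q=q$. For a unit vector $v$, the function $f(t)=q(tv)w_p(t)$ lies in $\Bern_\sigma$ and is bounded by $m:=\|q\|_Y/\cos\sigma h$. By~\eqref{eq:weight}, $1/w_p(t)=\sum_kb_kt^{2k}$ on $[-1,1]$ with $b_k\ge0$. The Leibniz rule and~\eqref{eq:ds} give
\[
  |\partial_v^lq(0)|\le m\sum_{2k\le l}\frac{l!}{(l-2k)!}\,b_k\,\sigma^{l-2k}\le\frac{m\,\sigma^l}{w_p(l/\sigma)} .
\]
Put $t=l/\sigma\le2/\pi$. Since $\sum_k(p+1+2k)^{-2}\le1/(2p)$, we have
\[
  -\log w_p(t)\le\frac{pt^2}{2(1-t^2)}\le\frac{2l^2}{(\pi^2-4)p}\le\frac{l^2}{2p}. \qedhere
\]
\end{proof}

The condition $ph<R$ cannot be relaxed to any condition that allows $ph>R$, since $p$ parallel hyperplanes then contain a finite $h$-dense set.

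\subsection{The whole ball}

Away from the centre, $w_p$ is exponentially small, and Lemma~\ref{lem:weighted} alone gives only an exponentially large bound. The next result removes this loss in the largest possible region.

\begin{theorem}[Uniform bound in the stable region]\label{thm:uniform}
For every $\vartheta\in(0,1)$ and $l\ge0$ there is a constant $C(\vartheta,l)$ with the following property. For all $d$, $p$ and $h$, every $Y$ which is $h$-dense in $\B_1\subset\R^d$, and every $q\in\Pi_p$,
\[
  \|D^lq(x)\|\le C(\vartheta,l)\Bigl(\frac{p}{\sqrt{1-|x|^2}}\Bigr)^{l}\|q\|_Y
  \qquad\text{whenever}\qquad ph\le\vartheta\sqrt{1-|x|^2}.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:uniform}. It reduces the problem for an arbitrary cloud in $\R^d$ to a least-squares problem on equispaced points of an interval, which we solve by the method of moments.

The theorem explains where the classical condition comes from. At distance $h$ from the boundary, its hypothesis requires $p^2h$ to be bounded, and the requirement relaxes to $ph\le\vartheta$ at the centre. It also contains a dimension-free form of the upper bound of \citet{coppersmith1992}. Indeed, if $ph\le1/2$, we can take $\vartheta=2/3$ and extrapolate along diameters from the ball of radius $\sqrt{1-(3ph/2)^2}$. Since $\artanh(3ph/2)\le2ph$, this gives
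\[
  \max_{\B_1}|q|\le C\,e^{2p^2h}\,\|q\|_Y
\]
with an absolute constant $C$.

To describe the worst case exactly, we define, for $0\le r<1$,
\[
  \Lambda_l(r):=\sup\bigl\{\|D^lq(x)\|:\ |x|=r,\ q\in\Pi_p,\ \|q\|_Y\le1
  \text{ for some $Y\subset\B_1$ which is $h$-dense in }\B_1\bigr\},
\]
where the dependence on $d$, $p$ and $h$ is implicit. By~\eqref{eq:duality}, this is the $\ell^1$ norm of the best stencil for a directional derivative of order $l$, on the worst cloud of fill distance at most $h$. We also set
\begin{equation}\label{eq:G}
  G_\theta(\zeta):=\int_0^\theta V\Bigl(\frac{\zeta}{\sqrt{1-s^2}}\Bigr)\,ds,\qquad 0<\theta\le1,\quad\zeta\in\C .
\end{equation}
For real $r$, $G_\theta(r)$ vanishes if $r^2+\theta^2\le1$ and is positive otherwise.

\begin{theorem}[Exact worst-case stencil norm]\label{thm:limit}
Fix $\theta\in(0,1)$, $r\in[0,1)$ and $l\ge0$. Let $h\to0$ and $ph\to\theta$, with the dimension $d\ge1$ fixed or varying arbitrarily.
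\begin{enumerate}
\item If $r^2+\theta^2<1$, then
\[
  h^l\Lambda_l(r)\longrightarrow\frac{\alpha^l}{\cos\alpha},
  \qquad\text{where}\quad\alpha:=\arcsin\frac{\theta}{\sqrt{1-r^2}} .
\]
\item In all cases, $h\log\Lambda_l(r)\to G_\theta(r)$.
\end{enumerate}
\end{theorem}

The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}. For point evaluation, the first limit reads
\[
  \Lambda_0(r)\longrightarrow\sqrt{\frac{1-r^2}{1-r^2-\theta^2}} .
\]
The number $\alpha/h$ has a simple interpretation. It is the largest local frequency that a polynomial bounded on the cloud can have at radius $r$. Stability is lost exactly when this frequency reaches the Nyquist frequency $\pi/(2h)$ of the cloud. Since $\Lambda_l$ is nondecreasing in $p$, the first limit also gives $h^l\Lambda_l(r)\to\infty$ when $r^2+\theta^2=1$, so that Theorem~\ref{thm:uniform} is false for $\vartheta=1$.

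Up to normalization, $G_\theta$ is the potential of the constrained equilibrium measure that \citet{rakhmanov1996} associates with equispaced points. Thus no cloud in any dimension has a larger exponential rate than a grid on an interval. This is a property of the ball, and it does not hold for every convex domain. On a planar convex domain of width $2$, at least $1/h$ lines are needed to come within $h$ of every point~\citep{bang1951}, but curves of lower degree can do so.

\begin{proposition}\label{prop:triangle}
Let $\theta>\sqrt8/3\approx0.943$. For all small $h$ there is a nonzero polynomial of degree at most $\theta/h$ on $\R^2$ whose zero set is within distance $h$ of every point of an equilateral triangle of height $2$.
\end{proposition}

The proof is given at the end of Appendix~\ref{app:lower}.

\section{Error bounds on manifolds}\label{sec:manifolds}

Let $M\subset\R^D$ be a smooth closed $d$-dimensional submanifold of reach $\tau$, and let $X_N=\{x_1,\dots,x_N\}\subset M$ have geodesic fill distance at most $h$. We use the local polynomials of \citet[Section~2.2]{pavesi2026}. If $\mathsf T_i\in\R^{D\times d}$ is an orthonormal tangent frame at $x_i$, these are the functions $q\circ z_i$, with $q\in\Pi_p$ and $z_i(x):=\mathsf T_i^\top(x-x_i)$. Let $\psi_i$ be the local inverse of $z_i$ near $x_i$. We consider a linear differential operator of order $l\le p$ with bounded coefficients,
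\[
  \Lop u(x_i)=\sum_{|\beta|\le l}a_{i,\beta}\,\partial^\beta(u\circ\psi_i)(0),
  \qquad\sum_{|\beta|\le l}|a_{i,\beta}|\le C_\Lop .
\]
An \emph{exact stencil of radius $\varrho$} at $x_i$ is a vector $c_i\in\R^N$, supported on the nodes within geodesic distance $\varrho$ of $x_i$, such that $\sum_jc_{ij}u(x_j)=\Lop u(x_i)$ for every local polynomial $u$.

\begin{theorem}[Admissible radii]\label{thm:manifold}
Let $h<\varrho\le h+\pi\tau/2$ and put $R:=\tau\sin((\varrho-h)/\tau)$. If $ph<R$, then every node has an exact stencil of radius $\varrho$ with
\begin{equation}\label{eq:stencilnorm}
  \|c_i\|_1\le\frac{C_\Lop\,e^{l/2}}{\cos\bigl(\frac{\pi ph}{2R}\bigr)}\,\max\Bigl\{1,\frac{\pi p}{2R}\Bigr\}^{l}.
\end{equation}
In particular, if $ph<\tau$, exact stencils exist for every $\varrho>h+\tau\arcsin(ph/\tau)$.
\end{theorem}
\begin{proof}
A unit-speed geodesic $\gamma$ of $M$ satisfies $|\gamma''|\le1/\tau$ in $\R^D$~\citep[Proposition~6.1]{niyogi2008}. Hence $\gamma'(t)\cdot\gamma'(0)\ge\cos(t/\tau)$ for $0\le t\le\pi\tau$. Put $s=\varrho-h$ and $\Phi(\xi)=z_i(\exp_{x_i}(\mathsf T_i\xi))$. Integrating along geodesics from $x_i$ gives $\Phi(\xi)\cdot\xi\ge sR$ for $|\xi|=s$. For $z\in\B_R$ we therefore have $(\Phi(\xi)-z)\cdot\xi\ge0$ on $\partial\B_s$, and Brouwer's theorem provides $\xi\in\B_s$ with $\Phi(\xi)=z$.

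Some node $x_j$ is within geodesic distance $h$ of $\exp_{x_i}(\mathsf T_i\xi)$, and hence within distance $\varrho$ of $x_i$. Since $z_i$ is $1$-Lipschitz, $|z_i(x_j)-z|\le h$. The projected stencil is thus $h$-dense in $\B_R$, and the claim follows from Theorem~\ref{thm:centre} and~\eqref{eq:duality}.
\end{proof}

The smallest radius in Theorem~\ref{thm:manifold} is $(p+1)h+O(p^3h^3/\tau^2)$. If polynomials are taken in normal coordinates with distortion constant $C_\iota$, as in \citet[Appendix~B]{pavesi2026}, the stencil is $C_\iota h$-dense in $\B_{\varrho-h}$. Theorem~\ref{thm:centre} then replaces their condition $\varrho\ge4(2+\sqrt3)C_\iota p^2h$ by $\varrho>(C_\iota p+1)h$. The following examples show that little room is left.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\Lop$ have order exactly $l\ge1$ at the node considered.
\begin{enumerate}
\item In $\R^d$, for every $\varrho<(p-l+1)h$ there is a cloud of fill distance at most $h$ with no exact stencil of radius $\varrho$ at that node.
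\item On a circle of radius $\tau$, if $p-l+1$ is odd, there is a cloud with $(p-l+1)h=\pi\tau/2$ and no exact stencil of any radius.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $m$ be the largest odd integer not exceeding $p-l+1$. For the first claim, put the node at the origin. Choose a unit vector $v$ at which the principal symbol of $\Lop$ does not vanish, and $h'<h$ with $(m+1)h'>\varrho$. The hyperplanes $z\cdot v\in2h'\Z$ contain a discrete cloud of fill distance at most $h$ that includes the origin. The polynomial
\[
  q(z)=(z\cdot v)^{l-1}\prod_{|j|\le(m-1)/2}(z\cdot v-2h'j)
\]
belongs to $\Pi_p$ and vanishes on the stencil. Its lowest-order term is a nonzero multiple of $(z\cdot v)^l$, so that $\Lop q(0)\ne0$. For the second claim, take $2m$ equispaced nodes. Since $T_m(\sin\phi)=\pm\sin m\phi$, the same argument applies to $q(z)=z^{l-1}T_m(z/\tau)$.
\end{proof}

We now return to the probabilistic meshless method. Let $k$ be a covariance kernel on $M$, and let $\widehat k\in\R^{N\times N}$ satisfy $|\widehat k_{ij}-k(x_i,x_j)|\le\eta_N$. Let $L$ be the matrix whose rows are exact stencils of radius $\varrho$ with minimal $\ell^1$ norm, and set
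\[
  K_{ij}:=(\Lop_x\Lop_yk)(x_i,x_j),\qquad\widehat K:=L\,\widehat k\,L^\top .
\]
By compactness, there is $\varrho_0\in(0,\min\{1,\tau\}]$, depending only on $M$, such that the maps $\psi_i$ are defined near $\B_{\varrho_0}$, have uniformly bounded derivatives of each order, and cover the geodesic balls of radius $\varrho_0$.

\begin{corollary}[Gram matrix bounds uniform in the degree]\label{cor:gram}
Let $3ph\le\varrho\le\varrho_0$. The constants below do not depend on $p$, $\varrho$ or the cloud.
\begin{enumerate}
\item If $k$ has continuous mixed derivatives up to order $s$ in each argument, with $l<s\le p+1$, then
\[
  \max_{i,j}|\widehat K_{ij}-K_{ij}|\le C\bigl((\varrho/p)^{s-l}+\eta_N\,(p/\varrho)^{2l}\bigr).
\]
\item If $M$ and $k$ are real analytic, there is $\varrho_1\in(0,\varrho_0]$ such that, for $\varrho=\varrho_1$,
\[
  \max_{i,j}|\widehat K_{ij}-K_{ij}|\le C\bigl(2^{-p}+\eta_N\,p^{2l}\bigr).
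\]
\end{enumerate}
\end{corollary}
\begin{proof}
We have $R\ge\frac23\varrho\sin1\ge\varrho/2$, so that $ph/R\le2/3$ and~\eqref{eq:stencilnorm} gives $\|c_i\|_1\le C(p/\varrho)^l$. Replacing $\widehat k$ by $k$ therefore changes $\widehat K_{ij}$ by at most $C\eta_N(p/\varrho)^{2l}$. Write $\Lop_iu=\Lop u(x_i)$ and $E_iu=\sum_jc_{ij}u(x_j)-\Lop_iu$. The remaining error is
\[
  (E_i\otimes\Lop_j+\Lop_i\otimes E_j+E_i\otimes E_j)\,k ,
\]
and it suffices to bound the functional $E_i$ and to apply this bound in each variable.

For the first claim, we use the simultaneous Jackson theorem~\citep{bagby2002}: if $f$ is of class $C^s$ near $\B_1$, there is $q\in\Pi_p$ with $|\partial^\beta(f-q)|\le C(d,s)\,p^{|\beta|-s}\|f\|_{C^s(\B_1)}$ on $\B_1$ for $|\beta|\le\min\{s,p\}$. Apply it to $u\circ\psi_i(\varrho\,\cdot)$ minus its Taylor polynomial of degree $s-1$, a function whose $C^s$ norm is at most $C\varrho^s\|u\|_{C^s}$. Since $E_i$ annihilates local polynomials, we obtain $|E_iu|\le C(\varrho/p)^{s-l}\|u\|_{C^s}$.

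For the second claim, choose $\varrho_1$ so that the functions $k(\psi_i(z),\psi_j(z'))$ extend holomorphically, with a uniform bound, to $z,z'\in\C^d$ with $|z|,|z'|<4\varrho_1$. A holomorphic function bounded by one for $|z|<4\varrho_1$ differs from its Taylor polynomial of degree $p$ by at most $4^{-p}$ on $\B_{\varrho_1}$. On such functions, $|E_i|\le Cp^l4^{-p}\le C'2^{-p}$.
\end{proof}

The first estimate extends \citet[Theorem~2]{pavesi2026}, whose splitting of the error we have followed, to all radii from $3ph$ upwards. It shows that the error is governed by the ratio $\varrho/p$. In the second estimate, the degree may be as large as $\varrho_1/(3h)$. Optimizing it gives the bound $C(e^{-c/h}+\eta_N\log^{2l}(1/\eta_N))$ for small $h$ and $\eta_N$, in place of the rate $\eta_N^{(p+1-l)/(p+1+l)}$ at fixed degree.

\section{Implementation}\label{sec:implementation}

The algorithm of \citet{pavesi2026} requires no change other than the choice of the radius. Given an upper bound $h$ for the fill distance and a lower bound $\tau$ for the reach, with $3ph\le2\tau$, one can take
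\begin{equation}\label{eq:rule}
  \varrho=h+\tau\arcsin\frac{3ph}{2\tau}\ \approx\ \Bigl(\frac{3p}2+1\Bigr)h .
\end{equation}
Then $R=3ph/2$, and~\eqref{eq:stencilnorm} becomes $\|c_i\|_1\le2e^{l/2}C_\Lop\max\{1,\pi/(3h)\}^l$, whatever the degree. The solution of the $\ell^1$ linear program inherits this bound. The bound also holds when neighbours are selected by ambient distance, since this can only enlarge the set of candidates.

\begin{table}[ht]
\centering
\caption{Stencil radius in units of the fill distance, in the flat limit.}\label{tab:radii}
\medskip
\begin{tabular}{@{}llrrrrr@{}}
\toprule
 & $\varrho/h$ & $p=2$ & $p=3$ & $p=4$ & $p=6$ & $p=8$\\
\midrule
\citet{pavesi2026}, with $C_\iota=1$ & $4(2+\sqrt3)p^2$ & 60 & 134 & 239 & 537 & 955\\
Rule~\eqref{eq:rule} & $3p/2+1$ & 4 & 5.5 & 7 & 10 & 13\\
Threshold in Theorem~\ref{thm:manifold} & $p+1$ & 3 & 4 & 5 & 7 & 9\\
Necessary for $l=2$ (Proposition~\ref{prop:sharp}) & $p-1$ & 1 & 2 & 3 & 5 & 7\\
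\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:radii} compares the conditions. On the unit sphere, \citet{pavesi2026} use the approximation $h\approx2N^{-1/2}$ and find that their range is nonempty for $N\ge16\pi^2(2+\sqrt3)^2p^4$. With the same approximation, the condition $ph<\tau$ reads $N>4p^2$. For $p=2$, the threshold drops from about $35\,000$ points to $16$.

\section{Conclusions}

We determined how dense a point cloud must be to support stable polynomial stencils. By Theorem~\ref{thm:uniform}, every cloud is stable in the region $ph<\sqrt{1-|x|^2}$, with constants independent of the degree and the dimension. Theorem~\ref{thm:limit} shows that this region cannot be enlarged, and gives the exact worst-case behaviour inside and outside it. On manifolds, Theorem~\ref{thm:manifold} provides admissible radii whenever $ph$ is smaller than the reach, a condition which for large $p$ is optimal up to a factor $\pi/2$.

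The results have three limitations. First, sharpness refers to the worst cloud of a given fill distance. Our extremal clouds are layered along parallel hyperplanes, and random clouds or lattices may admit smaller stencils. Second, Section~\ref{sec:manifolds} assumes exact tangent frames and operator coefficients. Third, we bound the rows of the GFDM matrix and the Gram matrix error, but not the Lebesgue constant which enters the posterior error bound of \citet[Theorem~3]{pavesi2026}.

\appendix

\section{The uniform bound in the stable region}\label{app:uniform}

Lemma~\ref{lem:weighted} allows any degree $n<1/h$, while $q$ only has degree $p$. The idea is to spend the remaining $n-p$ degrees on moving the peak of the weight to the point of interest. Let $S$ be a univariate polynomial of degree at most $n-p$, and let $v$ be a unit vector. For $y\in\B_{1+h}$ we have $0\le w_n(|y|)\le w_n(y\cdot v)$. Lemma~\ref{lem:weighted}, applied to $Q(y)=q(y)S(y\cdot v)$, therefore gives
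\begin{equation}\label{eq:ridge}
  |q(tv)|\,|(Sw_n)(t)|\le\frac{\|q\|_Y}{\cos(\pi nh/2)}\,\max_{y\in Y\cap\B_{1+h}}|(Sw_n)(y\cdot v)|,\qquad t\in\R .
\end{equation}

With $t_j$ as in~\eqref{eq:Omega}, let $\delta_{n,p}(k)$ be the Euclidean distance from the $k$-th coordinate vector $e_k\in\R^n$ to the subspace $\{(P(t_j))_{j=1}^n:\deg P\le p-2\}$. For $p=1$, this subspace is $\{0\}$.

\begin{lemma}[Reduction to one dimension]\label{lem:transfer}
Let $Y$ be $h$-dense in $\B_1\subset\R^d$, and let $p\le n<1/h$. For $q\in\Pi_p$, every unit vector $v$ and $1\le k\le n$,
\[
  \delta_{n,p}(k)\,|q(t_kv)|\le\frac{\|q\|_Y}{\cos(\pi nh/2)} .
\]
\end{lemma}
\begin{proof}
Choose a unit vector $a\in\R^n$, orthogonal to the subspace above, with $a_k=\delta_{n,p}(k)$. With $\sigma=\pi n/2$, define the polynomial
\[
  S(t):=\frac{\Omega_n(t)}{\sigma}\sum_{j=1}^n\frac{a_j}{t-t_j}.
\]
Since $\sum_ja_jt_j^i=0$ for $0\le i\le p-2$, the sum is $O(|t|^{-p})$ at infinity, and $\deg S\le n-p$. By~\eqref{eq:Omega},
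\[
  (Sw_n)(t)=\sum_{j=1}^n(-1)^ja_j\,\frac{\sin\sigma(t-t_j)}{\sigma(t-t_j)} .
\]
The points $\sigma t_j$ are spaced by $\pi$, so that $|(Sw_n)(t_k)|=\delta_{n,p}(k)$. Moreover, the Cauchy--Schwarz inequality and the identity $\sum_{j\in\Z}\sin^2u/(u-\pi j)^2=1$ give $|Sw_n|\le1$ on $\R$. The claim follows from~\eqref{eq:ridge}.
\end{proof}

\begin{lemma}\label{lem:moments}
For every $\lambda\in(0,1)$ there is $k_0$ with the following property. If $k,k'\ge k_0$, $n=k+k'-1$ and $p^2\le4\lambda^2kk'$, then $\delta_{n,p}(k)^2\ge\pi^{-1}\arccos\lambda$.
\end{lemma}
\begin{proof}
Put $A_j=j(n-j)$, and consider the difference operator of the discrete Chebyshev polynomials,
\[
  (Ju)_j=A_j(u_j-u_{j+1})+A_{j-1}(u_j-u_{j-1}),\qquad1\le j\le n .
\]
Since $A_0=A_n=0$, this defines a symmetric matrix on $\R^n$. It maps a polynomial in $j$ of degree $i<n$ to $i(i+1)$ times itself plus a polynomial of lower degree. The subspace defining $\delta_{n,p}(k)$ is thus spanned by eigenvectors with eigenvalues less than $p^2$. If $\mu$ is the spectral measure of $J/(kk')$ at $e_k$, it follows that
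\[
  \delta_{n,p}(k)^2\ge\mu\bigl((4\lambda^2,\infty)\bigr).
\]
Let $\min\{k,k'\}\to\infty$. For each fixed $i$, we have $A_{k+i}/(kk')=(k+i)(k'-1-i)/(kk')\to1$. Each moment of $\mu$ is a fixed polynomial in finitely many of these ratios. It therefore converges to the corresponding moment of the operator $u_j\mapsto2u_j-u_{j+1}-u_{j-1}$ on $\ell^2(\Z)$, whose spectral measure is the law of $4\cos^2\phi$ with $\phi$ uniform on $[0,\pi/2]$. This law has compact support, so that $\mu$ converges to it weakly. It gives mass $(2/\pi)\arccos\lambda$ to the open set $(4\lambda^2,\infty)$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Assume $\|q\|_Y\le1$. Put $\lambda=\vartheta^{1/3}$, take $k_0\ge1$ from Lemma~\ref{lem:moments}, and fix $A=A(\vartheta)$ so large that $1-1/(\lambda A)\ge\lambda$ and $\lambda A\ge2k_0+1$. Let $x$ satisfy the hypothesis, and write $b=1-|x|$. Steps 1 and 2 treat $l=0$.

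\medskip\noindent\emph{Step 1: points with $b\ge Ah$.}
Set $h'=h/\lambda$ and
\[
  k=\Bigl\lfloor\frac b{2h'}+\frac12\Bigr\rfloor,\qquad
  k'=\Bigl\lfloor\frac{2-b}{2h'}+\frac12\Bigr\rfloor,\qquad n=k+k'-1 .
\]
On a diameter of $\B_1$ through $x$, take the segment which extends $(2k-1)h'$ from $x$ towards the nearer end and $(2k'-1)h'$ towards the other end. The ball with this segment as a diameter lies in $\B_1$ and has radius $nh'$. When it is translated and rescaled to $\B_1$, the point $x$ becomes $t_kv$ for a unit vector $v$, and $Y$ becomes $(\lambda/n)$-dense.

We have $2kh'\ge b-h'\ge\lambda b$ and, in the same way, $2k'h'\ge\lambda(2-b)$. Hence $k'\ge k\ge k_0$ and
\[
  4\lambda^2kk'\ge\lambda^6\,\frac{b(2-b)}{h^2}=\vartheta^2\,\frac{1-|x|^2}{h^2}\ge p^2 .
\]
In particular $p<k+k'$, so that $p\le n$. Lemmas~\ref{lem:transfer} and~\ref{lem:moments} give
\[
  |q(x)|\le C_1:=\frac{1}{\cos(\pi\lambda/2)}\Bigl(\frac{\pi}{\arccos\lambda}\Bigr)^{1/2}.
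\]

\medskip\noindent\emph{Step 2: points with $b<Ah$.}
In this case $p^2h^2\le2b$ gives $p^2h\le2A$. If $Ah\le1/2$, Step 1 applies at every point of $\B_\rho$, where $\rho=1-Ah<|x|$. Since $V(1/\rho)\le\sqrt{1-\rho^2}/\rho\le2\sqrt{2Ah}$, extrapolation along a diameter gives
\[
  |q(x)|\le C_1e^{pV(1/\rho)}\le C_1e^{4A}.
\]
If $Ah>1/2$, then $p<2A$. Lemma~\ref{lem:weighted} with $n=p$ gives $|q(x)|\le1/(w_p(1)\cos(\pi\vartheta/2))$, which is again bounded in terms of $\vartheta$.

\medskip\noindent\emph{Step 3: derivatives.}
Let $\rho^2=1-\vartheta(1-|x|^2)$. Every $x'\in\B_\rho$ satisfies $ph\le\sqrt\vartheta\sqrt{1-|x'|^2}$, so that $|q|\le C(\sqrt\vartheta,0)$ on $\B_\rho$. Since $\rho^2-|x|^2=(1-\vartheta)(1-|x|^2)$, the claim follows from~\eqref{eq:bernstein}.
\end{proof}

\section{Upper bounds for the worst-case norm}\label{app:upper}

Throughout this appendix and the next, limits are taken along a sequence with $h\to0$ and $ph\to\theta\in(0,1)$. No estimate depends on the dimension. We first bound the growth of $q$ up to a subexponential factor, and then remove this factor inside the stable region.

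\begin{lemma}[Exponential envelope]\label{lem:envelope}
There are numbers $\epsilon_h\ge0$, with $\epsilon_h\to0$, such that the following holds whenever $Y\subset\B_1$ is $h$-dense in $\B_1$, $q\in\Pi_p$ and $\|q\|_Y\le1$. For all $x\in\R^d$,
\begin{equation}\label{eq:real}
  h\log|q(x)|\le\epsilon_h+G_{ph}(|x|).
\end{equation}
If $|x|^2+p^2h^2<1$, then for all $y\in\R$ and all unit vectors $v$,
\begin{equation}\label{eq:complex}
  h\log|q(x+\ii yv)|\le\epsilon_h+|y|\arcsin\frac{ph}{\sqrt{1-|x|^2}} .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: the size of the weight.}
For $0<t<1$, differentiation of~\eqref{eq:G} gives
\[
  G_1'(t)=\int_{\sqrt{1-t^2}}^1\frac{ds}{\sqrt{s^2+t^2-1}}=\artanh t .
\]
Hence $2G_1(t)=(1+t)\log(1+t)+(1-t)\log(1-t)$ on $[-1,1]$. Stirling's formula, in the form $\log\Gamma(u+\frac12)=u\log u-u+O(1)$ for $u\ge0$, now gives
\begin{equation}\label{eq:stirling}
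  \log w_n(t)=-nG_1(t)+O(1)\qquad\text{uniformly for }|t|\le1 .
\end{equation}

\medskip\noindent\emph{Step 2: points of the ball.}
Let $n=\lfloor1/h\rfloor-1$, so that $nh\to1$ and $\cos(\pi nh/2)\ge h$. Fix $\theta'\in(\theta,1)$ and an integer $I\ge2$. By continuity, it suffices to consider $x$ with $r:=|x|\in(0,1]$. Define
\[
  s_0=\max\{\theta',\sqrt{1-r^2}\},\qquad s_i=s_0+\frac{i(1-s_0)}I,\qquad
  \rho_i=\sqrt{1-s_i^2},\qquad m=\Bigl\lfloor\frac{n(1-s_0)}I\Bigr\rfloor ,
\]
and $S(t)=\prod_{i=0}^{I-1}T_m(t/\rho_i)$. For small $h$, we have $\deg S\le n(1-\theta')\le n-p$.

For real $t$, the integrand in~\eqref{eq:G} is nondecreasing in $s$. Comparison with a left Riemann sum gives $\log|S(t)|\le n(G_1(t)-G_{s_0}(t))$. By~\eqref{eq:stirling}, $|Sw_n|$ is therefore bounded by an absolute constant on $[-1,1]$.

For $i<I$, we have $\rho_0^2/I\le\rho_i^2\le\rho_0^2=\min\{1-\theta'^2,r^2\}$, and hence $1\le r/\rho_i\le\sqrt{I/(1-\theta'^2)}$. The lower bound for $T_m$ and comparison with a right Riemann sum give
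\[
  \log|S(r)|\ge n\int_{s_0}^{s_{I-1}}V\Bigl(\frac r{\sqrt{1-s^2}}\Bigr)ds-C
  \ge n\bigl(G_1(r)-G_{s_0}(r)-\chi_I\bigr)-C,
\]
where $C=C(I,\theta')$ and $\chi_I=\int_{1-1/I}^1\artanh s\,ds$. Note that $G_{s_0}(r)=G_{\theta'}(r)$, since both vanish when $s_0>\theta'$. Substituting into~\eqref{eq:ridge} and using~\eqref{eq:stirling},
\[
  \log|q(x)|\le n\bigl(G_{\theta'}(r)+\chi_I\bigr)+\log(1/h)+C'(I,\theta').
\]
We let $h\to0$, and then $I\to\infty$ and $\theta'\downarrow\theta$. Since $G_\theta(r)$ is jointly continuous in $\theta$ and $r$, this proves~\eqref{eq:real} on $\B_1$.

\medskip\noindent\emph{Step 3: all real points.}
For a unit vector $v$, the function $h\log|q(\zeta v)|-G_{ph}(\zeta)$ is subharmonic off $[-1,1]$. It is bounded above near infinity, because $G_{ph}(\zeta)=ph\log|\zeta|+O(1)$, and it is at most $\epsilon_h$ on $[-1,1]$. By the maximum principle, \eqref{eq:real} holds on $\R^d$.

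\medskip\noindent\emph{Step 4: complex points.}
Write $x=x'+t_0v$ with $x'\perp v$, and put $b=|x'|$. For $\rho>b$ and real $t$,
\[
  V\Bigl(\frac{\sqrt{b^2+t^2}}\rho\Bigr)\le V\Bigl(\frac t{\sqrt{\rho^2-b^2}}\Bigr),
\]
since $(b^2+t^2)/\rho^2\le t^2/(\rho^2-b^2)$ whenever $b^2+t^2\ge\rho^2$. Thus~\eqref{eq:real} gives
\[
  h\log|q(x'+\zeta v)|\le\epsilon_h+\int_0^{ph}V\Bigl(\frac{\zeta}{\sqrt{1-s^2-b^2}}\Bigr)ds
\]
for real $\zeta$, and then for complex $\zeta$ by the argument of Step 3. At $\zeta=t_0+\ii y$, inequality~\eqref{eq:green} bounds the integral by $|y|\int_0^{ph}(1-s^2-|x|^2)^{-1/2}ds$, which gives~\eqref{eq:complex}.
\end{proof}

The next lemma passes to bandlimited limits at the scale of the fill distance. Such limits are a standard tool for orthogonal polynomials~\citep{lubinsky2008}, and \citet{huang2026} also uses localizing multipliers to suppress subexponential factors in multivariate sampling problems.

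\begin{lemma}[Localization]\label{lem:local}
Fix $\alpha,\eta,c,C>0$. Let $f_h$ be entire functions, real on $\R$, with $|f_h|\le1$ on $[-\eta,\eta]$ and
\[
  h\log|f_h(t+\ii y)|\le\epsilon_h'+\alpha|y|+Cy^2-ct^2\qquad\text{for }|t|,|y|\le\eta ,
\]
where $0\le\epsilon'_h\to0$. Then every subsequence of $f_h(h\,\cdot)$ has a further subsequence converging locally uniformly on $\C$ to some $f\in\Bern_\alpha$ with $|f(\zeta)|\le e^{\alpha|\Imag\zeta|}$.
\end{lemma}
\begin{proof}
Let $\eta_h=\sqrt{(\epsilon_h'+h)/c}$, so that $\eta_h\to0$ and $\eta_h/h\to\infty$. The subharmonic function
\[
  h\log|f_h(t+\ii y)|-\bigl(\alpha+(C+c)\eta_h\bigr)y
\]
is nonpositive on the four sides of the rectangle $|t|\le\eta_h$, $0\le y\le\eta_h$, and hence inside it. By symmetry, $\log|f_h(h\zeta)|\le(\alpha+(C+c)\eta_h)|\Imag\zeta|$ for $|\zeta|\le\eta_h/h$. Montel's theorem concludes the proof.
\end{proof}

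\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:limit}]
Combining~\eqref{eq:real} with~\eqref{eq:bernstein} gives $\limsup h\log\Lambda_l(r)\le G_\theta(\rho)$ for every $\rho>r$. Letting $\rho\downarrow r$ proves the upper bound in the second claim.

For the first claim, take $q$ and $Y$ as in Lemma~\ref{lem:envelope} and a point $x_0$ with $|x_0|=r$, all depending on $h$. Fix $\eta>0$ with $(r+2\eta)^2+\theta^2<1$, and define
\[
  F(z):=q(z)\exp\Bigl(-\frac1h\sum_{j=1}^d(z_j-x_{0,j})^2\Bigr),\qquad
  m:=\max\Bigl\{1,\max_{x\in\R^d,\ |x-x_0|\le2\eta}|F(x)|\Bigr\}.
\]
Let $x_h$ be real points with $|x_h-x_0|\to0$, let $v_h$ be unit vectors, and set $f_h(\zeta)=F(x_h+\zeta v_h)/m$. For small $h$ we have $|f_h|\le1$ on $[-\eta,\eta]$, and~\eqref{eq:complex} gives
\[
  h\log|f_h(t+\ii y)|\le o(1)+(\alpha+C|t|)|y|+y^2-t^2,\qquad|t|,|y|\le\eta .
\]
Since $C|t||y|\le(t^2+C^2y^2)/2$, Lemma~\ref{lem:local} applies to $f_h$. We use it twice.

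First, along any subsequence with $m>1$, let $x_h$ be a point where $m$ is attained. By~\eqref{eq:real}, $|x_h-x_0|^2\le\epsilon_h$. Choose $v_h$ so that $x_h+hs_hv_h\in Y$ for some $s_h\in[0,1]$. Then $|f_h(0)|=1$ and $|f_h(hs_h)|\le1/m$. By~\eqref{eq:ds}, every limit $f$ satisfies $|f|\ge\cos\alpha$ on $[0,1]$. Hence $\limsup m\le1/\cos\alpha$.

Second, take $x_h=x_0$ and arbitrary $v_h$. The functions $q(x_0+h\zeta v_h)/m=f_h(h\zeta)e^{h\zeta^2}$ have the same limits $f$ as $f_h(h\zeta)$, and $|f^{(l)}(0)|\le\alpha^l$ by~\eqref{eq:ds}. Therefore $\limsup h^l\|D^lq(x_0)\|\le\alpha^l/\cos\alpha$.
\end{proof}

\section{Extremal polynomials and clouds}\label{app:lower}

The lower bounds use polynomials whose zeros follow the constrained equilibrium measure of \citet{rakhmanov1996}. As in \citet{buyarov1999}, we write this measure as a mixture of arcsine laws.

Fix $\theta'\in(0,1)$ and put $r'=\sqrt{1-\theta'^2}$. Let $\nu=\int_0^{\theta'}\omega_{\sqrt{1-s^2}}\,ds$, where $\omega_\rho$ is the arcsine law on $[-\rho,\rho]$. Then $\nu$ has mass $\theta'$ and density $a(t)/\pi$ on $[-1,1]$, where
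\[
  a(t):=\arcsin\min\Bigl\{1,\frac{\theta'}{\sqrt{1-t^2}}\Bigr\}.
\]
Since $\int\log|\zeta-t|\,d\omega_\rho(t)=V(\zeta/\rho)+\log(\rho/2)$, we have $\int\log|\zeta-t|\,d\nu(t)=G_{\theta'}(\zeta)+c_0$ for a constant $c_0$. For $\kappa>0$, define points $z_j$ by $\nu([-1,z_j])=j\kappa$ for $1\le j\le\theta'/\kappa$, and set
\[
  P(t):=e^{-c_0/\kappa}\prod_j(t-z_j).
\]
Each gap $z_{j+1}-z_j$ equals $\pi\kappa/a(t)$ for some $t$ in that gap. In particular, all gaps are at least $2\kappa$, and those contained in $\{|t|\ge r'\}$ are exactly $2\kappa$.

\begin{lemma}\label{lem:potential}
As $\kappa\to0$, we have $\kappa\log|P|\le G_{\theta'}+o(1)$ uniformly on compact subsets of $\C$. For fixed $c>0$, the equality $\kappa\log|P|=G_{\theta'}+o(1)$ holds uniformly at the points of $[-1,1]$ whose distance from the zeros is at least $c\kappa$.
\end{lemma}
\begin{proof}
The measures $\kappa\sum_j\delta_{z_j}$ converge weakly to $\nu$. Their potentials with the truncated kernel $\log\max\{|\zeta-t|,\eta\}$ therefore converge uniformly on compact sets, for each $\eta>0$. Truncation changes the potential of $\nu$ by $O(\eta)$, since $\nu$ has a bounded density, and it can only increase the discrete potential. At the points in the second claim, the increase is $O(\eta+\kappa\log(1/\kappa))$, since the zeros are $2\kappa$-separated. Letting $\eta\to0$ proves both claims.
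\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:limit}]
Fix $\gamma\in(0,1)$, and take
\[
  \theta'=\gamma^3\theta,\qquad\kappa=\gamma^2h,\qquad u=\gamma r .
\]
Then $\deg P\le\gamma\theta/h$, which leaves a positive fraction of the degree $p$ unused.

\medskip\noindent\emph{Step 1: from the interval to the ball.}
Given a univariate polynomial $Q$ of degree at most $p-2$ and real points $u_h\to u$, define
\[
  q(x):=\frac{1-|x|^2}{1-r^2}\,Q\bigl(u_h+\gamma(x_1-r)\bigr),\qquad
  \beta_h:=\max_{x\in\B_1}\ \min_{x'\in\B_1,\ |x'-x|\le\gamma h}|q(x')| .
\]
The compact set $\{x\in\B_1:|q(x)|\le\beta_h\}$ is $\gamma h$-dense in $\B_1$, and so it has a finite $h$-dense subset. Hence
\begin{equation}\label{eq:lower}
  \Lambda_l(r)\ge|\partial_1^lq(re_1)|/\beta\qquad\text{for every }\beta>\beta_h .
\end{equation}
To estimate $\limsup\beta_h$, consider points $x_h\in\B_1$ and the segments $x_h+[-\gamma h,\gamma h]e_1$. If a segment meets the unit sphere, it contains a zero of $q$ in $\B_1$. Otherwise it lies in $\B_1$, and along it the argument of $Q$ ranges over $[s_h-\kappa,s_h+\kappa]$, where $s_h=u_h+\gamma(x_{h,1}-r)$. Passing to a subsequence, we may assume $s_h\to s\in[-\gamma,\gamma]$. If $|s|>r'$, this interval eventually contains a zero of $P$. Since $Q$ will be a multiple of $P$, only the case $|s|\le r'$ remains to be examined.

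\medskip\noindent\emph{Step 2: the exponential rate.}
Let $u_h\to u$ be midpoints of gaps, fix $\delta>0$, and take
\[
  Q(t)=e^{-\delta/\kappa}(t-u_h)^lP(t).
\]
If $|s|\le r'$, then $G_{\theta'}(s)=0$, and Lemma~\ref{lem:potential} gives $Q(s_h)\to0$. Thus $\beta_h\to0$. Moreover, $\partial_1^lq(re_1)=l!\,\gamma^le^{-\delta/\kappa}P(u_h)$. By~\eqref{eq:lower} and Lemma~\ref{lem:potential},
\[
  \liminf h\log\Lambda_l(r)\ge\gamma^{-2}\bigl(G_{\theta'}(\gamma r)-\delta\bigr).
\]
Letting $\delta\to0$ and $\gamma\to1$ completes the proof of the second claim.

\medskip\noindent\emph{Step 3: local limits in the stable region.}
Suppose $r^2+\theta^2<1$, so that $u<r'$, and write $a=a(u)<\pi/2$. Take
\[
  Q(t)=\frac1{m_h}\,P(t)\Bigl(1-\frac{(t-u)^2}4\Bigr)^{\lfloor\delta/\kappa\rfloor},
\]
where $\delta>0$ is fixed and so small that $\deg Q\le p-2$ for small $h$, and $m_h>0$ is chosen so that $\max_{[-r',r']}|Q|=1$. Let $t_h^*$ be a point where this maximum is attained. Lemma~\ref{lem:potential} gives $\kappa\log m_h\to0$, where the lower bound comes from midpoints of gaps near $u$. It also gives $Q(s_h)\to0$ whenever $s_h\to s\in[-r',r']\setminus\{u\}$. In particular, $t_h^*\to u$.

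Now let $s_h\to u$. By~\eqref{eq:green}, $G_{\theta'}(t+\ii y)\le a(t)|y|$ for $|t|<r'$, and $a(\cdot)$ is Lipschitz near $u$. For $t$ and $y$ in a small fixed neighbourhood of zero, Lemma~\ref{lem:potential} therefore yields
\[
  \kappa\log|Q(s_h+t+\ii y)|\le o(1)+a|y|+Cy^2-\frac\delta8t^2 .
\]
Lemma~\ref{lem:local} applies with $\kappa$ in place of $h$. Every limit $f$ of $Q(s_h+\kappa\zeta)$ satisfies $|f(\zeta)|\le e^{a|\Imag\zeta|}$. It also vanishes on an arithmetic progression of step $\pi/a$, because the rescaled gaps tend to $\pi/a$. For a suitable real $\phi$, the quotient $f(\zeta)/\cos(a\zeta+\phi)$ is thus entire. It is bounded outside small discs about the zeros of the cosine, and hence everywhere. By Liouville's theorem,
\begin{equation}\label{eq:cosine}
  f(\zeta)=c\cos(a\zeta+\phi),\qquad|c|\le1 .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Every function~\eqref{eq:cosine} satisfies $\min_{[-1,1]}|f|\le\cos a$. In the setting of Step 1, $s_h\to u$ implies $x_{h,1}\to r$, so that the factor $(1-|x|^2)/(1-r^2)$ is at most $1+o(1)$ on the segment. Together with the case $s\ne u$, this shows that $\limsup\beta_h\le\cos a$, for any choice of $u_h\to u$.

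At $s_h=t_h^*$, every limit is $\pm\cos a\zeta$. Take $u_h=t_h^*$ if $l$ is even and $u_h=t_h^*+\pi\kappa/(2a)$ if $l$ is odd. The limits of $q((r+h\zeta)e_1)$ are then $\pm\cos(a\zeta/\gamma)$ and $\pm\sin(a\zeta/\gamma)$, respectively. In both cases, $h^l|\partial_1^lq(re_1)|\to(a/\gamma)^l$. By~\eqref{eq:lower},
\[
  \liminf h^l\Lambda_l(r)\ge\frac{a^l}{\cos a},\qquad a=\arcsin\frac{\gamma^3\theta}{\sqrt{1-\gamma^2r^2}} .
\]
Letting $\gamma\to1$ completes the proof of the first claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:triangle}]
Let $\xi_1,\xi_2,\xi_3$ be the affine functions such that $1-\xi_i$ is the distance to the $i$-th side within the triangle. They have unit gradients, take values in $[-1,1]$ on the triangle, and sum to one. Fix a small $\eta>0$, build $P$ with $\theta'=\sqrt8/3$ and $\kappa=h/(1+\eta)$, so that $r'=1/3$, and set
\[
  q=P(\xi_1)+P(\xi_2)+P(\xi_3).
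\]
Let $E$ be the part of the triangle at distance at least $\eta$ from the three sides and from the six lines $\xi_i=\pm\xi_j$. On $E$, the numbers $|\xi_i|$ are distinct, and the largest lies in $(1/3,1)$. The function $G_{\theta'}$ is even, vanishes on $[0,1/3]$ and increases strictly afterwards. By compactness, at every $x\in E$ one value $G_{\theta'}(\xi_i)$ exceeds the other two by a fixed margin.

Moving from $x$ along $\pm\nabla\xi_i$, we reach a simple zero of $P(\xi_i)$ within distance $\kappa$. At distance $\eta\kappa$ on either side of this zero, $P(\xi_i)$ has opposite signs and, for small $h$, dominates the other two terms by Lemma~\ref{lem:potential}. Hence $q$ is nonzero and has a zero within distance $h$ of $x$. Every remaining point of the triangle is within distance $h$ of one of $9\lceil\eta/h\rceil$ suitably chosen lines. Multiplying $q$ by their equations gives a polynomial of degree at most $((1+\eta)\theta'+9\eta)/h+9$, which is less than $\theta/h$ when $\eta$ and $h$ are small.
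\end{proof}

\end{document}
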